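# Smooth formulations for disjunctive convex optimization: curvature and additional variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perspective formulation of the convex hull of a union of convex sets is in general not differentiable, even when the data are. We ask whether another formulation can be smooth. By a formulation we mean a finite system of convex inequalities whose solution set is compact, has a Slater point and projects onto the hull. We consider compact sets in $\mathbb R^n$, each given by one $C^\infty$ convex inequality with a Slater point. We assume that they are in general position, which holds after almost all rigid motions. If every supporting hyperplane of the hull that touches several sets does so at points of positive curvature, then there is a $C^\infty$ formulation. The least number of additional variables is then exactly $d$, where $d+1\le n$ is the largest number of sets touched by one supporting hyperplane. Otherwise no formulation, of any size, is of class $C^3$, or semialgebraic and of class $C^2$.

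## 1. Introduction

Disjunctive convex optimization calls for an algebraic description of the convex hull $P$ of a union of convex sets $K^1,\dots,K^p\subseteq\mathbb R^n$. For compact sets $K^i=\{x:G^i(x)\le0\}$, Ceria and Soares [5] describe $P$ by

$$x=\sum_i x^i,\qquad \lambda_iG^i(x^i/\lambda_i)\le0,\qquad \sum_i\lambda_i=1,\qquad\lambda\ge0, \tag{1}$$

with $x^i=0$ when $\lambda_i=0$. This system has $(p-1)(n+1)$ additional variables once the equations are eliminated. They observe that differentiability is lost where a weight vanishes, and for that reason they solve an infinite sequence of programs in which the weights stay positive.

We ask whether the loss is caused by the system (1) or by the set $P$. Can $P$ be described exactly by smooth convex constraints that satisfy a constraint qualification, and how many additional variables does this take? Corners give an immediate obstruction. Any such description forces the normal cones of $P$ to be polyhedral, and this fails for the hull of a ball and an outside point in $\mathbb R^3$. We therefore take each $K^i$ to be compact and defined by one $C^\infty$ convex inequality with a Slater point, and we consider descriptions whose variables are bounded.

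For such sets in general position, Theorem 1 gives two alternatives, and curvature decides between them. In the first, there is a $C^\infty$ formulation with $d\le n-1$ additional variables and at most $n(d+2)+1$ inequalities, however large $p$ is, and no $C^2$ formulation has fewer variables. If all the sets are positively curved, $d$ is the largest dimension of a proper face of $P$. In the second, there is no $C^3$ formulation and no semialgebraic $C^2$ formulation. This already happens for a Euclidean ball and an $\ell_4$ ball in $\mathbb R^3$, for an open set of relative positions. We also give two smooth sets in $\mathbb R^4$ whose hull has no $C^2$ formulation of any kind.

The system (1) extends the linear one of Balas [1]; see also Stubbs and Mehrotra [17]. Furman, Sawaya and Grossmann [8] remove its singularity at the price of enlarging the set. Gusev and Bernal Neira [10] keep exactness for quadratic data, using cones or nonconvex functions. Vielma [18] eliminates the copies $x^i$ through the Cayley embedding, which retains $p-1$ weights. Conforti, Di Summa and Faenza [6] prove that the hull of two polytopes can need $\Omega(n)$ additional variables if the number of inequalities is to stay polynomial. Our lower bound allows any number of inequalities and is exact for each instance in the first alternative. Positive curvature is a sufficient condition in the work of Helton and Nie [11] on semidefinite representations, whereas here it is also necessary.

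In geometry, the singularities of convex hulls are studied in [4], and Kiselman [13] and Sedykh [16] ask how smooth the projection of a smooth convex body must be. Lipschitz Hessians already play a role in [13]. We have not found in this literature the converse question of which hulls are projections of smoothly constrained sets.

Section 2 contains the definitions and the main theorem. Section 3 derives the obstruction from a second-order condition. Section 4 constructs the formulation and proves that its number of variables is optimal. Section 5 gives examples and states what remains open. A growth estimate for convex functions is proved in the appendix.

Points are column vectors, while linear functionals and gradients are row vectors. The norm is Euclidean, and $\nabla^2g(w)[v]\equiv v^T\nabla^2g(w)v$. The map $\pi$ is the projection $(x,y)\mapsto x$. The letter $c$ denotes positive constants that may change from line to line. We fix a convex nondecreasing $C^\infty$ function $\chi:\mathbb R\to\mathbb R$ that vanishes exactly on $(-\infty,0]$. Throughout, $n\ge2$.

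## 2. Formulations and general position

**Definition 1.** *Let $C\subset\mathbb R^n$ be a compact convex set with nonempty interior. A formulation of $C$ with $k$ additional variables is a system*

$$g_j(w)\le0,\quad j=1,\dots,m,\qquad w=(x,y)\in\mathbb R^{n+k},$$

*of convex differentiable functions on $\mathbb R^{n+k}$, such that the solution set $Q$ is compact, $\pi Q=C$, and some point $\bar w$ satisfies all the inequalities strictly. It is of class $C^r$ if the $g_j$ are. It is regular if it is of class $C^2$ and either all the Hessians are locally Lipschitz, or all the $g_j$ are definable in one o-minimal structure over the real field.*

Every $C^3$ formulation is regular. So is every $C^2$ formulation built from polynomials, roots, exponentials, logarithms and finitely many case distinctions [19]. We write $J(w)$ for the set of constraints active at $w$.

Some constraint qualification is needed, because every closed convex set is the zero set of a nonnegative convex $C^\infty$ function. Nothing is gained by replacing the Slater condition with the basic constraint qualification used in [5], which says that the active gradients generate the normal cone of $Q$ at each point. To see this, restrict the system to the affine hull $E$ of $Q$ and delete the functions that vanish on $Q$. Their gradients at points of $Q$ annihilate $E-E$, and the remaining functions have a Slater point. If $w'\in E$ satisfies the remaining inequalities and $w$ is its nearest point in $Q$, then

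$$\|w'-w\|^2=\sum_{j\in J(w)}u_j\nabla g_j(w)(w'-w)\le0$$

for some $u\ge0$, so $w'\in Q$. In particular, allowing affine equations changes nothing.

A *smooth body* is a compact set $K=\{x:G(x)\le0\}$, where $G:\mathbb R^n\to\mathbb R$ is convex, of class $C^\infty$ and negative somewhere. From now on $K^i=\{x:G^i(x)\le0\}$ are smooth bodies and

$$P\equiv\operatorname{conv}(K^1\cup\dots\cup K^p).$$

First-order smoothness is always available. By Blaschke's rolling theorem [15, Sect. 3.2], there are $r>0$ and compact convex sets $K^i_0$ such that $K^i$ is the sum of $K^i_0$ and the ball of radius $r$. Hence $\operatorname{dist}(x,\operatorname{conv}\bigcup_iK^i_0)^2\le r^2$ is a formulation of $P$ with Lipschitz gradient. The question begins with second derivatives.

For $\alpha\ne0$ let

$$h^i(\alpha)\equiv\max_{x\in K^i}\alpha x,\qquad h(\alpha)\equiv\max_ih^i(\alpha),\qquad I(\alpha)\equiv\{i:h^i(\alpha)=h(\alpha)\}.$$

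Let $F^i(\alpha)$ be the set of maximizers of $\alpha x$ over $K^i$. For $z\in F^i(\alpha)$ put

$$N^i(\alpha)\equiv\{e:\alpha e=0,\ \nabla^2G^i(z)e=0\},\qquad A^i(\alpha)\equiv z+N^i(\alpha).$$

The space $N^i(\alpha)$ is the kernel of the second fundamental form of $\partial K^i$ at $z$. Thus $K^i$ has *positive curvature* at $z$ exactly when $N^i(\alpha)=\{0\}$. We omit $\alpha$ when it is fixed.

**Proposition 1.** *The sets $N^i$ and $A^i$ do not depend on $z$, and $F^i\subseteq A^i$. Moreover:*

1. *$\operatorname{dist}(x,A^i)\le c\,(h^i(\alpha)-\alpha x)^{1/2}$ for all $x\in K^i$.*
2. *For $b\in F^i$ and $e\in N^i$ there are points $x(t)=b+te+O(t^3)$ in $K^i$, for small $t>0$.*

*Proof.* Write $\alpha=u\nabla G^i(z)$ with $u>0$. The convex function $L(x)=h^i(\alpha)-\alpha x+uG^i(x)$ is nonnegative, vanishes on $F^i$, and is at most $h^i(\alpha)-\alpha x$ on $K^i$. Proposition 6 of the appendix gives the first assertions. It also shows that, on $K^i$, the distance from $x-z$ to $\ker\nabla^2G^i(z)$ is at most $c\,(h^i(\alpha)-\alpha x)^{1/2}$. The same bound holds for $|\alpha(x-z)|$, and statement 1 follows.

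For statement 2, note that $G^i(b+te)=O(t^3)$. If $x^0$ is interior to $K^i$, then $\nabla G^i(b)(x^0-b)<0$. We may therefore take $x(t)=b+te+ct^3(x^0-b)$ with $c$ large. ∎

Nonempty affine subspaces are *independent* if any affine functions prescribed on them are the restrictions of a single affine function on $\mathbb R^n$. For points, this is affine independence.

**Definition 2.** *The bodies are in general position if, for every $\alpha\neq0$, the subspaces $A^i(\alpha)$, $i\in I(\alpha)$, are independent.*

These subspaces lie in one hyperplane, so general position implies $|I(\alpha)|\le n$. The next result justifies the name.

**Proposition 2.** *For almost all tuples $(T_1,\dots,T_p)$ of rigid motions, the bodies $T_iK^i$ are in general position.*

*Proof.* Let $\mathcal H$ be the manifold of oriented hyperplanes, and let $\gamma_i:\partial K^i\to\mathcal H$ send a point to its tangent hyperplane, oriented by the outer unit normal. The tangent space of $\mathcal H$ at a hyperplane is the space of affine functions on that hyperplane. The differential of $\gamma_i$ at $z$ sends $e$ to the function $x\mapsto(Se)^T(x-z)$, where $S$ is the Weingarten map. Since $S$ is symmetric with kernel $N^i$, the image consists of the functions that vanish on $A^i$.

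Consequently, for an index set $I$, the product map $\prod_{i\in I}\gamma_i$ is transversal to the diagonal of $\mathcal H^I$ at a common tangent hyperplane exactly when the $A^i$, $i\in I$, are independent. Rigid motions act transitively on $\mathcal H$, so $(T_i,z^i)_{i\in I}\mapsto(T_i\gamma_i(z^i))_{i\in I}$ is a submersion. By the parametric transversality theorem [9, Sect. 2.3], the maps obtained by fixing the $T_i$ are transversal to the diagonal for almost all tuples. There are finitely many sets $I$. ∎

We can now state the main result, which is proved in Sects. 3 and 4.

**Theorem 1.** *Let $K^1,\dots,K^p$ be smooth bodies in general position, and let $d\equiv\max_{\alpha\neq0}|I(\alpha)|-1$. Consider the condition*

$$N^i(\alpha)=\{0\}\quad\text{whenever } i\in I(\alpha)\text{ and }|I(\alpha)|\ge2. \tag{2}$$

1. *If (2) holds, then $P$ has a $C^\infty$ formulation with $d$ additional variables and at most $n(d+2)+1$ inequalities. No $C^2$ formulation of $P$ has fewer than $d$ additional variables.*
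2. *If (2) fails, then $P$ has no regular formulation.*

If all the bodies are positively curved, every proper exposed face of $P$ is a simplex with $|I(\alpha)|$ vertices. In that case $d$ is the largest dimension of a proper face.

## 3. Second-order necessary conditions

In this section we show that a $C^2$ formulation imposes a polyhedral structure at second order. We begin with the classical construction of feasible parabolas; see Ben-Tal [3].

**Proposition 3.** *Let $Q=\{w:g(w)\le0\}$, possibly unbounded, be given by convex $C^2$ functions with a Slater point $\bar w$. Let $w$ maximize a linear functional $\zeta$ over $Q$, and let $U$ be the set of multipliers $u\ge0$, supported on $J(w)$, with $\zeta=\sum_ju_j\nabla g_j(w)$. Suppose that $\nabla g_j(w)v\le0$ for all $j\in J(w)$. Then there is $u\in U$ such that, for every $\epsilon>0$, some vector $r$ satisfies*

$$w+tv+\tfrac12t^2r\in Q\ \text{ for small }t>0,\qquad \zeta r\ge-\sum_ju_j\nabla^2g_j(w)[v]-\epsilon.$$

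*Proof.* Maximize $\zeta r$ subject to $\nabla g_j(w)r\le-\nabla^2g_j(w)[v]$, $j\in J(w)$. This linear program is feasible, because $\nabla g_j(w)(\bar w-w)<0$ for active $j$. Its dual feasible set is $U$, which is nonempty by the KKT theorem. Take optimal solutions $r$ and $u$, and add a small positive multiple of $\bar w-w$ to $r$. The constraints become strict, and Taylor's formula gives feasibility of the parabola. ∎

The following theorem applies to arbitrary compact convex sets with interior.

**Theorem 2.** *Let $C$ have a $C^2$ formulation. Let $a\in C$ and $\alpha\ne0$ be such that $\delta(x)\equiv\alpha(a-x)\ge0$ on $C$. Then there is a polyhedral cone $\Gamma$ of row vectors with the following properties.*

1. *If $\beta(x-a)\le c\,\delta(x)^{1/2}$ on $C$ for some $c$, then $\beta\in\Gamma$.*
2. *If $\beta\in\Gamma$, then $\beta(x-a)\le0$ for all $x\in C$ with $\delta(x)=0$.*
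3. *If the formulation is regular and $\beta\in\Gamma$, then $\beta(x-a)\le c\,\delta(x)^{2/5}$ on $C$ for some $c$.*

*Statements 1 and 2 hold even if $Q$ is allowed to be unbounded.*

*Proof.* Fix $w\in Q$ with $\pi w=a$, and let $U$ be the set of multipliers for $\zeta=\alpha\pi$ at $w$. For $u\in U$ consider the Lagrangian

$$L_u(w')\equiv\delta(\pi w')+\sum_ju_jg_j(w'). \tag{3}$$

It is convex and vanishes at $w$ together with its gradient. Hence $L_u\ge0$ everywhere, and $L_u\le\delta\circ\pi$ on $Q$.

Choose $u\in U$ with largest support, and let $N=\ker\nabla^2L_u(w)$. This is the intersection of the kernels of the $\nabla^2g_j(w)$ with $u_j>0$. Therefore $\sum_ju'_j\nabla^2g_j(w)[v]=0$ for all $u'\in U$ and $v\in N$. Define the polyhedral cones

$$Z\equiv\{v\in N:\alpha\pi v=0,\ \nabla g_j(w)v\le0\text{ for }j\in J(w)\},\qquad \Gamma\equiv\{\beta:\beta\pi v\le0\text{ for all }v\in Z\}.$$

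Let $\beta$ be as in statement 1, and let $v\in Z$ and $\epsilon>0$. Proposition 3 gives points $x(t)=a+t\pi v+O(t^2)$ of $C$ with $\delta(x(t))\le\epsilon t^2/2$. Dividing the assumed inequality by $t$ yields $\beta\pi v\le c\sqrt{\epsilon/2}$. Since $\epsilon$ is arbitrary, $\beta\in\Gamma$.

Now let $\beta\in\Gamma$. By Farkas' lemma,

$$\beta\pi=\sum_{j\in J(w)}\mu_j\nabla g_j(w)+\sigma\alpha\pi+\nu,$$

where $\mu\ge0$, $\sigma\in\mathbb R$, and $\nu$ vanishes on $N$. For $w'\in Q$ we have $\nabla g_j(w)(w'-w)\le0$ for $j\in J(w)$. Thus, with $x=\pi w'$,

$$\beta(x-a)\le|\sigma|\,\delta(x)+\|\nu\|\operatorname{dist}(w'-w,N).$$

Statements 2 and 3 follow from Proposition 6 applied to $L_u$, since $0\le L_u(w')\le\delta(x)$. ∎

For convex hulls we only use the fact that $\Gamma$ is closed to produce further elements of it.

**Proposition 4.** *In Theorem 2, let $C$ be the convex hull of compact convex sets $C^1,\dots,C^p$, with $a\in C^1$. Let $\ell$ and $\ell_0$ be affine functions such that $|\ell|+|\ell_0|\le c\,\delta^{1/2}$ on $C^1$, and such that $\ell\le0<\ell_0$ on $C^i\cap\{\delta=0\}$ for every $i\ne1$. Then $\nabla\ell\in\Gamma$.*

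*Proof.* Let $\epsilon>0$. The function $\ell-\epsilon\ell_0$ vanishes at $a$. For $i\neq1$, the slack $\delta$ is bounded away from zero on the compact subset of $C^i$ where this function is nonnegative. So there is a constant $c_\epsilon$ with $\ell-\epsilon\ell_0\le c_\epsilon\delta^{1/2}$ on every $C^i$. The inequality extends to $C$ because $\delta^{1/2}$ is concave. Hence $\nabla\ell-\epsilon\nabla\ell_0\in\Gamma$, and we let $\epsilon\to0$. ∎

Theorem 3 below contains the second part of Theorem 1. It needs independence at one hyperplane only.

**Theorem 3.** *Suppose that $|I(\alpha)|\ge2$ and that the subspaces $A^i(\alpha)$, $i\in I(\alpha)$, are independent.*

1. *If $P$ has a regular formulation, then $N^i(\alpha)=\{0\}$ for every $i\in I(\alpha)$.*
2. *If $P$ has a $C^2$ formulation, even with $Q$ unbounded, then $F^i(\alpha)$ is a polytope for every $i\in I(\alpha)$.*

*Proof.* We may assume that $1,2\in I(\alpha)$ and treat $i=2$. Apply Theorem 2 at a point $a\in F^1$. By independence, there is an affine function $\ell_0$ equal to $0$ on $A^1$ and to $1$ on the other $A^i$, $i\in I(\alpha)$.

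Let $\mathcal L$ be the space of affine functions that vanish on $A^i$ for all $i\in I(\alpha)\setminus\{2\}$. Every affine function on $A^2$ is the restriction of a member of $\mathcal L$. By Proposition 1, $\ell_0$ and each $\ell\in\mathcal L$ are bounded in absolute value by $c\,\delta^{1/2}$ on $K^1$. Proposition 4 and statement 2 of Theorem 2 now give

$$\{\ell\in\mathcal L:\nabla\ell\in\Gamma\}=\{\ell\in\mathcal L:\ell\le0\text{ on }F^2\}. \tag{4}$$

The left-hand side is a polyhedral cone. Restricting to $A^2$, we see that the affine inequalities valid for $F^2$ form a finitely generated cone. So $F^2$ is a polytope.

Suppose that the formulation is regular and that $0\ne e\in N^2$. Let $b$ maximize $e^Tx$ over $F^2$, and choose $\ell\in\mathcal L$ equal to $e^T(x-b)$ on $A^2$. By (4) and statement 3 of Theorem 2, $\ell\le c\,\delta^{2/5}$ on $P$. Along the curve $x(t)\in K^2$ of Proposition 1, however,

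$$\ell(x(t))=t\|e\|^2+O(t^3),\qquad \delta(x(t))^{2/5}=O(t^{6/5}).$$

This is a contradiction for small $t$. ∎

In mixed-integer programming one also wants to keep the weights in (1). The relevant set is then the Cayley embedding [18],

$$P^+\equiv\Big\{(x,\lambda):x\in\sum_i\lambda_iK^i,\ \sum_i\lambda_i=1,\ \lambda\ge0\Big\},$$

regarded as a subset of its affine hull. Here no assumption on the position of the bodies is needed.

**Theorem 4.** *If $P^+$ has a regular formulation, then $N^1(\alpha)=\dots=N^p(\alpha)$ for every $\alpha\ne0$.*

*Proof.* By symmetry, it suffices to exclude a vector $e\in N^2\setminus N^1$. Choose $\beta$ vanishing on $N^1$ with $\beta e>0$, and put

$$\delta=\sum_i\lambda_ih^i(\alpha)-\alpha x,\qquad \ell=\beta x-\sum_i\lambda_i\max_{z\in F^i}\beta z,\qquad \ell_0=1-\lambda_1.$$

The set $P^+$ is the convex hull of its slices $C^i=P^+\cap\{\lambda_i=1\}$, which are copies of the $K^i$. We have $\delta\ge0$ on $P^+$, with equality on the copy of each $F^i$. Since $\beta$ is constant on $A^1$, Proposition 1 shows that Proposition 4 applies at a point of the copy of $F^1$. Hence $\ell\le c\,\delta^{2/5}$ on $P^+$.

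Let $b$ maximize $\beta$ over $F^2$. Along the curve $x(t)$ of Proposition 1 in the slice $C^2$, we have $\ell=t\beta e+O(t^3)$ and $\delta=O(t^3)$, a contradiction. ∎

## 4. Formulations with the fewest additional variables

We now assume (2), and keep the notation $d=\max_\alpha|I(\alpha)|-1$. If $d=0$, the unit sphere is partitioned into the closed sets $\{h^i=h\}$. By connectedness $P$ is then one of the $K^i$, and there is nothing to construct. So let $d\ge1$.

Choose points $v^1,\dots,v^p\in\mathbb R^d$ of which any $d+1$ are affinely independent, for example on the moment curve, and put

$$S\equiv\bigcup_iK^i\times\{v^i\}.$$

Low-dimensional labels of this kind are used for mixed-integer formulations by Huchette and Vielma [12]. Near any one normal direction at most $d+1$ bodies matter, so the same $d$ variables can serve as their weights. The weights must be allowed to become negative, in order to accommodate the other bodies. We allow this only in proportion to the slack of the main constraint.

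We use the standard regularized maximum $\max_\epsilon(s,t)=\frac12(s+t+|s-t|_\epsilon)$. Here $|\cdot|_\epsilon$ is the convolution of $|\cdot|$ with an even $C^\infty$ probability density supported in $[-\epsilon,\epsilon]$. This function is convex, of class $C^\infty$ and nondecreasing in each argument. It lies between $\max(s,t)$ and $\max(s,t)+\epsilon$, and it equals $\max(s,t)$ when $|s-t|\ge\epsilon$.

**Proposition 5.** *Assume (2). Every $\alpha^0\ne0$ lies in an open cone $W$ with the following property. For each polyhedral cone $D$ with $\emptyset\ne D\setminus\{0\}\subseteq W$, there are at most $d+2$ convex $C^\infty$ functions on $\mathbb R^{n+d}$ such that:*

1. *each is nonpositive on $S$, and vanishes at $(z,v^i)\in S$ only if $z\in\partial K^i$ and $\nabla G^i(z)\in D$;*
2. *if all are nonpositive at $(x,y)$, then $\alpha x\le h(\alpha)$ for every nonzero $\alpha\in D$.*

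*Proof.* Take linear coordinates $x=(\xi,\tau)$ in which $\alpha^0=(0,1)$, and write $h^i(\theta)$ and $h(\theta)$ for the values at $\alpha=(\theta,1)$. Let $I=I(\alpha^0)$. There are affine functions $\lambda_i(y)$, $i\in I$, with sum $1$, such that $\lambda_i(v^i)=1$ and $\lambda_i(v^j)=0$ for $j\in I\setminus\{i\}$. Put

$$H(\theta,y)\equiv\sum_{i\in I}\lambda_i(y)h^i(\theta).$$

Since $H(0,y)=h(0)$, we can choose $\gamma>0$ with $h^j(0)-H(0,v^j)<-2\gamma$ for all $j\notin I$. Next choose $M>0$ with $M\gamma>-\lambda_i(v^j)$ for all $i\in I$ and $j\notin I$. Finally choose $r>0$ so small that, for $\|\theta\|\le r$,

$$h^j(\theta)-H(\theta,v^j)\le-2\gamma\quad(j\notin I),\qquad M\sum_{i\in I}\big(h(\theta)-h^i(\theta)\big)\le1. \tag{5}$$

The upper boundary of $K^i$ is a graph $\tau=-f^i(\xi)$. The function $f^i$ is convex, and of class $C^\infty$ on the interior of the projection of $K^i$. Its conjugate is $h^i(\theta)$, and $\xi\in\partial h^i(\theta)$ if and only if $\xi$ lies in that interior and $\theta=\nabla f^i(\xi)$.

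If $|I|\ge2$, then by (2) each $f^i$, $i\in I$, has a positive definite Hessian at its minimizer. After reducing $r$, these $h^i$ are $C^\infty$ with positive definite Hessians near the ball $\|\theta\|\le r$. There is then $\sigma>0$ such that $\nabla^2_\theta H(\theta,y)$ is positive definite whenever $\|\theta\|\le r$ and $y$ lies in

$$Y\equiv\{y:\lambda_i(y)>-2\sigma\text{ for all }i\in I\}.$$

Let $W$ consist of the positive multiples of $(\theta,1)$ with $\|\theta\|<r$. Given $D$, the set $D_0=\{\theta:(\theta,1)\in D\}$ is a polytope in this open ball, defined by affine inequalities $q_l(\theta)\le0$. For large $R$, the function

$$\rho(\theta)=\sum_l\chi(q_l(\theta))+\chi\Big(\frac1{r^2-\|\theta\|^2}-R\Big)$$

is convex, nonnegative and $C^\infty$ on the open ball. It vanishes exactly on $D_0$ and tends to $+\infty$ at the boundary of the ball. Define

$$\Phi(x,y)\equiv\max_{\|\theta\|<r}\{\theta\xi+\tau-H(\theta,y)-\rho(\theta)\}. \tag{6}$$

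This function is convex and globally Lipschitz, being a maximum of affine functions with bounded gradients. For $i\in I$ and $z\in K^i$, we have $\Phi(z,v^i)\le0$. Equality holds only if $z$ maximizes $(\theta,1)x$ over $K^i$ for some $\theta\in D_0$. For $j\notin I$ and $z\in K^j$, (5) gives $\Phi(z,v^j)\le-2\gamma$.

We next find a convex $C^\infty$ function $\Psi\ge\Phi$ that equals $\Phi$ on $K^i\times\{v^i\}$ for $i\in I$, and is at most $-\gamma$ on the rest of $S$.

Suppose first that $I=\{i\}$. The optimality condition in (6) reads $\theta=\nabla f^i(\xi-\nabla\rho(\theta))$. Its Jacobian in $\theta$ is the identity plus a product of two positive semidefinite matrices, and so is invertible. Thus a maximizer $\theta$ can be chosen locally as a $C^\infty$ function of $\xi$. With $\xi'=\xi-\nabla\rho(\theta)$ we have $h^i(\theta)=\theta\xi'-f^i(\xi')$, so $\Phi$ is $C^\infty$. (This is the usual argument for infimal convolutions; compare [2, Sect. 2].) We take $\Psi=\Phi$.

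Suppose now that $|I|\ge2$. For $y\in Y$, the maximand in (6) has a negative definite Hessian in $\theta$. By the implicit function theorem, $\Phi$ is $C^\infty$ on $\mathbb R^n\times Y$. Let $\Phi_\epsilon$ be a convex $C^\infty$ mollification with $\Phi\le\Phi_\epsilon\le\Phi+\epsilon$, and put

$$\omega(y)=\sum_{i\in I}\frac{\chi(-\lambda_i(y))}{\chi(\sigma)},\qquad \Psi=\max\nolimits_\epsilon\big(\Phi,\ \Phi_\epsilon+\epsilon(4\omega-2)\big).$$

Then $\Psi$ is convex, is $C^\infty$ on $\mathbb R^n\times Y$, and satisfies $\Phi\le\Psi\le\Phi+\epsilon(4\omega+1)$. On the open set where some $\lambda_i<-\sigma$, we have $\omega\ge1$, so $\Psi$ equals its second argument. Hence $\Psi$ is $C^\infty$ everywhere. At $y=v^i$ with $i\in I$, we have $\omega=0$ and so $\Psi=\Phi$. For small $\epsilon$, $\Psi\le-\gamma$ on the rest of $S$.

The required functions are

$$\Psi\qquad\text{and}\qquad M\Psi-\lambda_i,\quad i\in I. \tag{7}$$

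Statement 1 follows from the properties of $\Psi$ and the choice of $M$. If all the functions (7) are nonpositive at $(x,y)$ and $\theta\in D_0$, then (6) and (5) give

$$
\begin{aligned}
(\theta,1)x&\le\Psi+H(\theta,y)=h(\theta)+\Psi-\sum_{i\in I}\lambda_i(y)\big(h(\theta)-h^i(\theta)\big)\\
&\le h(\theta)+\Psi\cdot\Big(1-M\sum_{i\in I}\big(h(\theta)-h^i(\theta)\big)\Big)\le h(\theta).
\end{aligned}
$$

This proves statement 2. ∎

The local systems share their variables, so they can be imposed together. Many of their inequalities can also be merged. General position is not needed for this.

**Theorem 5.** *If (2) holds, then $P$ has a $C^\infty$ formulation with $d$ additional variables and at most $n(d+2)+1$ inequalities.*

*Proof.* In the space of row vectors, take an $n$-simplex with the origin in its interior. Triangulate its boundary so finely that each simplex of the triangulation lies in one of the cones $W$ of Proposition 5.

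We construct finite families $\mathcal D_0,\dots,\mathcal D_{n-1}$ of polyhedral cones to which Proposition 5 applies. Cones in the same family will meet only at the origin, and the interiors of the cones in $\mathcal D_0,\dots,\mathcal D_l$ will cover the $l$-skeleton. Given the families before $\mathcal D_l$, the uncovered part of each $l$-simplex is a compact subset of its relative interior. It therefore lies in a simplex contained in that relative interior. These simplices are pairwise disjoint, and small polyhedral neighborhoods of them generate the cones of $\mathcal D_l$.

Apply Proposition 5 to each cone, repeating functions so that there are exactly $d+2$. Fix $l$ and $s$. By statement 1, the $s$-th functions of the cones in $\mathcal D_l$ have pairwise disjoint zero sets in $S$.

Suppose that $g$ and $g'$ are nonpositive on $S$ and have disjoint zero sets there. Then $\min(g,g')\le-c$ on $S$. For $\epsilon<c/2$, the function $\max_\epsilon(g,g')$ is, at each point of $S$, either negative or equal to $\max(g,g')$. So it is nonpositive on $S$, and its zero set in $S$ is the union of the two. Repeating this step, we replace the $s$-th functions of $\mathcal D_l$ by a single convex $C^\infty$ function that dominates all of them, is nonpositive on $S$, and has no new zeros there.

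This leaves $n(d+2)$ inequalities. Add $\|y\|^2\le1+\max_i\|v^i\|^2$, and let $Q$ be the solution set. Since $Q\supseteq S$, we have $\pi Q\supseteq P$. Since the cones cover all directions, statement 2 gives $\pi Q\subseteq P$. Thus $Q$ is compact. Any point $(z,v^1)$ with $z$ interior to $K^1$ is a Slater point. ∎

We turn to the lower bound. By Helly's theorem, $k+1$ constraints suffice to hold any boundary point in place. The next proof shows that so few constraints cannot curve the boundary in every direction of a face of dimension greater than $k$.

**Theorem 6.** *Let a compact convex set $C$ contain a smooth body $K=\{G\le0\}$. Let $\Omega$ be a relatively open subset of $\partial K$ that is contained in $\partial C$, and let $a\in\operatorname{cl}\Omega$ be a point where $K$ has positive curvature. Let $F$ be the face of $C$ exposed by $\alpha=\nabla G(a)$. Then every $C^2$ formulation of $C$ has at least $\dim F$ additional variables.*

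*Proof.* Note that $a\in\partial C$ and that every normal to $C$ at $a$ is normal to $K$. So $a\in F$. Suppose that a formulation has $k<\dim F$. For a set $J$ of constraints let

$$Q_J=\{w:g_j(w)\le0,\ j\in J\},\qquad O_J=\pi\{w:g_j(w)<0,\ j\in J\}.$$

Each $O_J$ is open, and it contains the interior of $C$ by the Slater condition. If $x\in\partial C$, then no $y$ satisfies all the inequalities $g_j(x,y)<0$. By Helly's theorem in $\mathbb R^k$, we have $x\notin O_J$ for some $J$ with $|J|\le k+1$.

Thus finitely many relatively closed sets $\Omega\setminus O_J$, with $|J|\le k+1$, cover $\Omega$. The union of their relative interiors is dense in $\Omega$. Hence there are one such $J$ and points $x^s\to a$ in $\Omega$, each having a neighborhood in $\partial K$ that misses $O_J$.

Near $x^s$, the set $\pi Q_J$ is contained in $K$. Indeed, let $x\in\pi Q_J\setminus K$ be close to $x^s$. The open segment from a fixed interior point of $K$ to $x$ lies in $O_J$ and crosses $\partial K$ close to $x^s$, which is impossible. Choose $w^s\in Q$ with $\pi w^s=x^s$. By convexity, $w^s$ maximizes $\zeta^s=\nabla G(x^s)\pi$ over $Q_J$.

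Let $\hat F=Q\cap\pi^{-1}F$. Choose a subspace $V$ of the span of $\hat F-\hat F$, of dimension $\dim F$, on which $\pi$ is injective. Let $V'$ be spanned by $V$ and $\bar w-\hat w$, for some $\hat w\in\hat F$. The functional $\alpha\pi$ vanishes on $V$ but not at $\bar w-\hat w$, because $\pi\bar w$ is interior to $C$. So $\dim V'\ge k+2>|J|$, and there are unit vectors $e^s\in V'$ with $\nabla g_j(w^s)e^s=0$ for all $j\in J$.

Apply Proposition 3 to $Q_J$, $w^s$, $\zeta^s$ and $e^s$, and let $u^s$ be the multiplier obtained. Then $\zeta^se^s=0$. Expanding $G\circ\pi\le0$ along the parabolas and letting $\epsilon\to0$, we obtain

$$\nabla^2G(x^s)[\pi e^s]\le\sum_{j\in J}u^s_j\nabla^2g_j(w^s)[e^s]. \tag{8}$$

The $u^s$ are bounded, because $-\sum_ju_j^sg_j(\bar w)\le\zeta^s(w^s-\bar w)$. Pass to a subsequence along which $(w^s,e^s,u^s)\to(w,e,u)$. Then $\pi w=a$, and $u$ is a multiplier for $\alpha\pi$ at $w$. Also $\alpha\pi e=0$, so $e\in V$ and $\pi e\ne0$.

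The Lagrangian (3) is nonnegative and vanishes on $\hat F$. By Proposition 6, its Hessian at $w$ annihilates $V$. Thus (8) gives $\nabla^2G(a)[\pi e]\le0$, which contradicts positive curvature at $a$. ∎

*Proof of Theorem 1.* Statement 2 follows from Theorem 3, and the existence claim in statement 1 is Theorem 5. For the lower bound, let $d\ge1$ and choose $\alpha$ with $|I(\alpha)|=d+1$, say with $1\in I(\alpha)$. By (2) and general position, the sets $F^i(\alpha)$, $i\in I(\alpha)$, are affinely independent points $z^i$. Hence $\alpha$ exposes a face of dimension $d$.

Choose $\beta$ with $\beta z^1>\beta z^i$ for the other $i\in I(\alpha)$. The derivative of $h^i$ at $\alpha$ in the direction $\beta$ is $\beta z^i$, so $I(\alpha+t\beta)=\{1\}$ for small $t>0$. The set

$$\Omega=\{x\in\partial K^1:I(\nabla G^1(x))=\{1\}\}$$

is open in $\partial K^1$ and contained in $\partial P$. It contains the sets $F^1(\alpha+t\beta)$, which converge to $z^1$. Theorem 6 applies with $K=K^1$ and $a=z^1$. ∎

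## 5. Applications and conclusions

The obstruction occurs for simple polynomial data. In $\mathbb R^3$, let $K^2=\{x_1^4+x_2^4+x_3^4\le1\}$, and let $K^1$ be the Euclidean unit ball centered at any point $q$ with $\min_j|q_j|>2$. The function $h^1-h^2$ takes the values $\pm q_1$ at $(\pm1,0,0)$. It therefore vanishes at some unit vector $\alpha$ with $\alpha_3=0$, and there $(0,0,1)^T\in N^2(\alpha)$. If $\alpha_j\ne0$, the $j$-th coordinate is constant on $A^2$, with absolute value at most $1$. The point $A^1=\{q+\alpha^T\}$ is thus outside $A^2$. By Theorem 3, the hull has no regular formulation.

Keeping the weights is harder still. By Theorem 4, the set $P^+$ of a disc and $\{x_1^4+x_2^4\le1\}$ has no regular formulation, wherever the two are placed. In contrast, general position in the plane implies (2). So the hull of any number of planar smooth bodies in general position has a $C^\infty$ formulation with at most one additional variable.

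In $\mathbb R^4$, even continuity of the second derivatives can be out of reach. Let $K^1$ be the unit ball centered at $(0,0,3,0)$, and let

$$K^2=\{x:\chi(x_1^2+x_2^2-1)+x_3^2+x_4^2\le1\}.$$

For $\alpha=(0,0,0,1)$, the face $F^2$ is a disc in the plane $A^2=\{x_3=0,\ x_4=1\}$, and $A^1$ is the point $(0,0,3,1)$. By Theorem 3, the hull has no $C^2$ formulation, even with unbounded variables. The formulation with Lipschitz gradient in Sect. 2 is therefore the best that can be guaranteed for all smooth bodies.

In Theorem 1, $C^\infty$ cannot be replaced by real-analytic. Consider two balls in $\mathbb R^3$ with different radii, neither containing the other, and suppose that their hull has an analytic formulation. Lift an edge of the hull to a segment in $Q$, and let $J$ be the set of constraints active at its midpoint. These functions vanish on the segment, hence on its line, and so are invariant under translation along it; compare [14]. Let $V_J$ be the space of all directions along which they are invariant. The midpoint can move in $Q$ in both senses along any vector of $V_J$, so $\pi V_J$ is the direction of the edge. There are finitely many sets $J$, but the edges of the hull have infinitely many directions.

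Our results have several limits. Theorem 5 is an existence result: its functions involve support functions and the maximization (6), and we make no claim about the cost of evaluating them. General position cannot simply be dropped from statement 2 of Theorem 1, because the hull of $K=\{G\le0\}$ and $K+q$ always has the formulation $G(x-tq)\le0$, $0\le t\le1$. We do not classify such special positions. Compactness of $Q$ is used in Theorems 4 and 6 and in statement 1 of Theorem 3. Finally, when (2) fails but the contact faces are polytopes, we do not decide whether there is a $C^2$ formulation that is not regular.

## Appendix. Convex functions near their minimizers

We use two facts about o-minimal structures [7, Chaps. 3 and 6]. The first is curve selection: a point in the closure of a definable set is the limit of a definable curve in the set. The second is that a definable function of $t>0$ is continuous and monotone for small $t$. In particular, a bounded definable curve has a limit as $t\to0$, and an inequality between definable functions either holds for all small $t$ or fails for all small $t$.

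**Proposition 6.** *Let $L$ be a nonnegative convex $C^2$ function on a Euclidean space, with $L(w^0)=0$.*

1. *The kernel $N$ of $\nabla^2L(w)$ is the same at all zeros $w$ of $L$, and all these zeros lie in $w^0+N$.*
2. *If $\nabla^2L$ is locally Lipschitz, then on each compact set $\operatorname{dist}(w-w^0,N)\le c\,L(w)^{1/2}$ for some $c$.*
3. *If $L$ is definable in an o-minimal structure over the real field, the same holds with exponent $2/5$.*

*Proof.* Let $w^1$ be another zero, and let $w^s=(1-s)w^1+sw^0$ for $0<s\le1$. By convexity,

$$0\le L(w^s+stv)\le sL(w^0+tv).$$

If $\nabla^2L(w^0)v=0$, the right-hand side is $o(t^2)$, so $\nabla^2L(w^s)v=0$. Letting $s\to0$ and exchanging the two points shows that the kernels agree. Also $w^1-w^0\in N$, because $L$ vanishes on the segment. This proves statement 1.

By compactness, it suffices to prove the other statements near each zero of $L$. By statement 1, we may take that zero to be $w^0=0$. Write $w^\perp$ for the component of $w$ orthogonal to $N$. If the Hessian is locally Lipschitz, then near $0$

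$$L(w)\ge L(w^\perp)+\nabla L(w^\perp)(w-w^\perp)\ge c\|w^\perp\|^2-O\big(\|w^\perp\|^2\,\|w\|\big).$$

Here we used $\nabla^2L(0)(w-w^\perp)=0$. Statement 2 follows.

For statement 3, we show that $\|w^\perp\|^{5/2}\le L(w)$ near $0$. If not, curve selection and a change of parameter give a definable curve $w(t)\to0$ with $\|w(t)^\perp\|=t$ and $L(w(t))\le t^{5/2}$. Let $B_t$ be the convex hull of $0$ and the points $w(s)$, $0<s\le t$. These sets shrink to $\{0\}$, and $L\le t^{5/2}$ on $B_t$.

Call a definable curve $v(t)$ *admissible* if it has the following two properties:

- for some $c$, we have $v(t)\in c(B_t-B_t)$ for small $t$;
- for every $\epsilon>0$, we have $\|v(t)^\perp\|\ge t^{1+\epsilon}$ for small $t$.

The curve $w$ is admissible. Choose an admissible $v$ whose values, for small $t$, lie in a subspace $V$ of least possible dimension. Let $b=\lim v(t)/\|v(t)\|\in V$.

Suppose that $b\notin N$. Then $v(t)$ is a fixed multiple of a segment in $B_t$, along which the second derivative of $L$ with respect to arc length is bounded away from zero. Since $0\le L\le t^{5/2}$ on that segment, $\|v(t)\|=O(t^{5/4})$. This contradicts admissibility.

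So $b\in N$. Let $b'=\lim v(t)^\perp/\|v(t)^\perp\|$, and put $\phi(t)=b^Tv(t)$ and $\psi(t)=b'^Tv(t)$. Then $\phi\sim\|v\|$ and $\psi\sim\|v^\perp\|$. The ratio $r=\psi/\phi$ is positive and tends to $0$, so it is increasing for small $t$. Hence

$$\kappa(t)\equiv\frac{\phi(t)}{\phi(t/2)}\le\frac{\psi(t)}{\psi(t/2)}\le8$$

for small $t$. The last inequality holds because otherwise $\psi(2^{-j}t)\le8^{-j}\psi(t)$ for small $t$ and all $j$, whereas $\psi(t)\ge t^2$.

The definable curve $\tilde v(t)=v(t)-\kappa(t)v(t/2)$ therefore lies in $9c(B_t-B_t)$. It satisfies

$$b^T\tilde v(t)=0,\qquad b'^T\tilde v(t)=\psi(t)\Big(1-\frac{r(t/2)}{r(t)}\Big).$$

For every rational $\epsilon>0$, the last factor is at least $t^\epsilon$ for small $t$. Otherwise, for a fixed small $t$ and all $j$,

$$r(2^{-j}t)\ge r(t)\prod_{l\ge0}\big(1-(2^{-l}t)^\epsilon\big)>0,$$

although $r$ tends to $0$. Since $b'$ is a unit vector orthogonal to $N$, it follows that $\tilde v$ is admissible. Its values lie in the proper subspace of $V$ orthogonal to $b$, which contradicts the choice of $V$. ∎
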